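# GENERIC EXACT PENALIZATION OF UNBOUNDED EFFICIENT FRONTIERS AND POLYHEDRALITY OF THE ORDERING CONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the ordering cones for which, at generic right-hand sides and without constraint qualifications, one penalty parameter recovers the whole, possibly unbounded, efficient frontier of a constrained vector set-valued optimization problem. The cone is closed, convex and pointed with nonempty interior, and the objective is bounded below after adding a multiple of the constraint violation. If the cone is polyhedral and the data are semialgebraic, or definable in an o-minimal structure, then the penalty of order one is exact at all feasible right-hand sides outside a set of smaller dimension. This holds both for the vector criterion and for the lower set less order. If the cone is polyhedral, the data are arbitrary and the constraint cone has nonempty interior, then some continuous penalty is exact at each feasible right-hand side outside a meagre set. For every nonpolyhedral cone, there is a problem with one inequality for which no penalty continuous at zero is exact at any right-hand side in an interval. This problem can be taken semialgebraic when the cone is.

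**Key words:** *vector set-valued optimization, calmness, exact penalization, polyhedral cone, o-minimal structure*

**Mathematics Subject Classification:** *90C29, 90C31, 49J53, 14P10*

---

## 1 Introduction

Exact penalization replaces a constrained problem by a single problem without the functional constraint. For scalar problems, Burke [2] showed that this is possible precisely under calmness. The equivalence was carried over to vector problems in [10], to scalar set-valued problems in [8], and to vector set-valued problems with a general penalty term $\sigma$ by Huang [9]. The results of [9] on the whole efficient frontier (Theorems 4.2 and 4.4 there) convert uniform calmness into exactness, assuming external stability and an upper bound on the frontier. They leave open whether uniform calmness should be expected to hold, and what happens when the frontier is unbounded.

For scalar problems with finitely many inequalities, Clarke [3, Section 6.4] proved calmness at almost every right-hand side at which the value function is locally finite. For semialgebraic and, more generally, definable data, generic regularity is known in several forms: metric regularity [11], constraint qualifications [1], and strict continuity of set-valued maps [4]. The constants in these results are valid on bounded sets. The Sard theorem at infinity of [15] gives estimates that deteriorate with the norm of the point. Exact penalization on unbounded sets is studied for scalar objectives in [13], and for Lipschitz vector objectives under error bounds in [20]. Polynomial and semialgebraic vector problems at infinity are studied in [12, 14]. As far as we know, no earlier result supplies one penalty parameter for an unbounded frontier without a regularity assumption.

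We show that the existence of such a parameter at generic right-hand sides is decided by the ordering cone. Let the cone be closed, convex and pointed with nonempty interior, and let the objective be bounded below in the sense of Assumption A in Section 2.

1. If the cone is polyhedral and the data are definable, then, outside a set of feasible right-hand sides of smaller dimension, the upper image is locally Lipschitz in the Hausdorff distance and the penalty of order one is exact (Theorem 4.1). No compactness, convexity, continuity or external stability is required.
2. If the cone is polyhedral and the constraint cone has nonempty interior, then for arbitrary data some continuous penalty is exact outside a meagre set, which is countable for one inequality (Theorem 5.2). The penalty must be allowed to depend on the problem.
3. If the cone is not polyhedral, there is a problem with one inequality for which every penalty continuous at zero loses efficient points, for every parameter and every right-hand side in $[0,1)$. The problem is definable when the cone is (Theorem 6.2).

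In the first two statements, the constrained and penalized problems have the same efficient solutions, the same weakly efficient solutions, and the same minimal solutions for Kuroiwa's set order [16]. The third statement applies, for instance, to the Lorentz and semidefinite cones of dimension at least three.

The idea behind Theorem 4.1 is that a far outcome need not be compared with a nearby outcome of the perturbed problem. One may also retreat from infinity. With finitely many facets, a single rate of retreat offsets the change in all the large coordinates and hardly affects the bounded ones. The comparison of derivatives that makes this precise is of the kind used to construct Thom stratifications [17]. Theorem 5.2 rests instead on the finiteness theorems of Dickson [5] and Maclagan [18].

Section 2 fixes the problems and the terminology. Section 3 relates calmness in the set order to exact penalization. Sections 4 and 5 treat definable and arbitrary data, respectively. Section 6 proves that polyhedrality is necessary.

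## 2 Problems, Definitions and Notations

This section introduces the perturbed and penalized problems and the properties to be proved for them.

Let $X$, $Y\neq\{0\}$ and $Z$ be normed spaces, and let $X_1\subset X$ be nonempty. Let $C\subset Y$ be a closed, convex and pointed cone, and fix $e\in\operatorname{int}C$. We write $y\le_C y'$ for $y'-y\in C$. The set
$$C^{*0}=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$$
is convex and weak\*-compact, and $y\in C$ iff $\lambda(y)\ge0$ for all $\lambda\in C^{*0}$.

Let $D\subset Z$ be a closed convex cone. Let $F:X_1\to2^Y$ have nonempty values and $G:X_1\to2^Z$ nonempty compact values. For $z\in Z$, consider
$$(CVSO_z)\qquad C\text{-}\min\ F(x)\quad\text{s.t.}\quad x\in X_1,\quad G(x)\cap(z-D)\ne\emptyset .$$
Its feasible set is $X_z$, and its *upper image* is $F(X_z)+C$. Put
$$Z_0=\{z:X_z\ne\emptyset\},\qquad p_z(x)=d(z,G(x)+D).$$
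Since $G(x)+D$ is closed, $p_z(x)=0$ iff $x\in X_z$.

A *gauge* is a nondecreasing upper semicontinuous function $\sigma:\mathbb R_+\to\mathbb R_+$ which vanishes only at $0$. In particular, $\sigma$ is right-continuous and $\sigma(t)\to0$ as $t\downarrow0$. The penalty problem is
$$(\sigma\text{-}PP_{z,r})\qquad C\text{-}\min_{x\in X_1}\ F_r(x):=F(x)+r\sigma(p_z(x))e .$$

For nonempty $A,B\subset Y$, write $A\preceq B$ if $B\subset A+C$. This is the lower set less order [16].

**Definition 2.1.** Let $\bar x\in X_z$ and $\bar y\in F(\bar x)$.

(i) $(\bar x,\bar y)$ is an *efficient* (resp. *weakly efficient*) *solution pair* if no $y\in F(X_z)$ satisfies $\bar y-y\in C\setminus\{0\}$ (resp. $\bar y-y\in\operatorname{int}C$). The corresponding points $\bar y$ form the set $V_2(z)$ (resp. $V_3(z)$).

(ii) $V_1(z)$ is the set of *infimum points*, that is, of all $v\in\operatorname{cl}F(X_z)$ such that no $y\in F(X_z)$ satisfies $v-y\in C\setminus\{0\}$.

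(iii) $\bar x$ is *$\preceq$-minimal* if $x\in X_z$ and $F(x)\preceq F(\bar x)$ imply $F(\bar x)\preceq F(x)$.

The same terms apply to $(\sigma\text{-}PP_{z,r})$, for which we write $V_i^\sigma(z,r)$.

**Definition 2.2.** Let $z\in Z_0$ and let $\sigma$ be a gauge.

(i) The problem is *strongly $\sigma$-calm* at $z$ if there are $M,\delta>0$ such that, whenever $\|z'-z\|<\delta$ and $x'\in X_{z'}$, some $x\in X_z$ satisfies
$$F(x)\preceq F(x')+M\sigma(\|z'-z\|)e .$$

(ii) The problem is *Lipschitz stable* at $z$ if there are $M>0$ and a neighbourhood $W$ of $z$ such that, whenever $z',z''\in W\cap Z_0$ and $x'\in X_{z'}$, some $x''\in X_{z''}$ satisfies
$$F(x'')\preceq F(x')+M\|z'-z''\|e .$$

(iii) $\sigma$ is *totally exact* at $z$ if there is $\bar r>0$ such that, for each $x'\in X_1$, some $x\in X_z$ satisfies $F(x)\preceq F_{\bar r}(x')$.

Lipschitz stability implies strong calmness with $\sigma(t)=t$. It also implies that the upper images at $z'$ and $z''$ are within Hausdorff distance $M\|e\|\,\|z'-z''\|$.

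**Assumption A.** There are $r_0\ge0$ and $y_0\in Y$ such that $F(x)+r_0p_0(x)e\subset y_0+C$ for all $x\in X_1$.

This holds with $r_0=0$ if the objective is bounded below. It gives
$$F(X_z)+r_0\|z\|e\subset y_0+C,\qquad z\in Z_0. \tag{2.1}$$

**Remark 2.3.** Suppose that $F(X_z)$ is bounded below and $\sigma(t)=t$ is totally exact at $z$. Then Assumption A holds with $r_0=\bar r$, because $p_z\le p_0+\|z\|$. For such problems the assumption is therefore necessary.

The cone $C$ is *polyhedral* if $C=\{y:\lambda_i(y)\ge0,\ i=1,\dots,k\}$ for finitely many $\lambda_i\in C^{*0}$. In this case we put $Ty=(\lambda_1(y),\dots,\lambda_k(y))$. Then $Te=\mathbf 1:=(1,\dots,1)$, and $y\le_Cy'$ iff $Ty\le Ty'$ componentwise. For subsets of $\mathbb R^k$, the relation $\preceq$ refers to $\mathbb R^k_+$.

## 3 Equivalence between Strong Calmness and Total Exactness

Here we adapt the equivalences of [2, 9] to the set order. No upper bound on the frontier is needed.

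**Theorem 3.1.** *Let Assumption A hold, let $z\in Z_0$, and let $\sigma$ be a gauge with $\sigma(t)\ge t$ for all $t$. The following statements are equivalent.*

(i) *The problem is strongly $\sigma$-calm at $z$.*

(ii) *$\sigma$ is totally exact at $z$.*

*Proof.* (ii)⇒(i). If $x'\in X_{z'}$, then $p_z(x')\le\|z'-z\|$. Take $M=\bar r$.

(i)⇒(ii). Let $x'\in X_1$ and $p=p_z(x')$. If $p=0$, take $x=x'$.

If $0<p<\delta$, right-continuity of $\sigma$ gives $z'\in G(x')+D$ with $\|z'-z\|<\delta$ and $\sigma(\|z'-z\|)\le2\sigma(p)$. Since $x'\in X_{z'}$, some $x\in X_z$ satisfies $F(x)\preceq F(x')+2M\sigma(p)e$.

For the case $p\ge\delta$, fix $x_0\in X_z$, $y_1\in F(x_0)$ and $L>0$ with $y_1\le_Cy_0+(L-r_0\|z\|)e$. Since $p_0(x')\le p+\|z\|$, Assumption A yields
$$F(x')+(r_0p+L)e\subset y_1+C\subset F(x_0)+C .$$
Moreover, $r_0p+L\le(r_0+L/\delta)\sigma(p)$. Thus $\bar r=\max\{2M,\,r_0+L/\delta\}$ works. □

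**Proposition 3.2.** *Let Assumption A hold, let $\sigma$ be totally exact at $z$ with constant $\bar r$, and let $r>\bar r$.*

(i) *$(CVSO_z)$ and $(\sigma\text{-}PP_{z,r})$ have the same upper image, efficient solution pairs, weakly efficient solution pairs and $\preceq$-minimal solutions. Moreover, $V_1(z)\subset V_1^\sigma(z,r)$.*

(ii) *The problem is type $i$ uniformly $\sigma$-calm at $z$ in the sense of [9], for $i=1,2,3$. More precisely,*
$$\big[V_i(z')-V_i(z)+\bar r\sigma(\|z'-z\|)e\big]\cap-\operatorname{int}C=\emptyset,\qquad z'\in Z_0 .$$

*Proof.* (i) We have $F_r=F$ on $X_z$. For each $x'\in X_1$ there is $x\in X_z$ with
$$F(x)+\kappa e\preceq F_r(x'),\qquad\kappa=(r-\bar r)\sigma(p_z(x')), \tag{3.1}$$
and $\kappa>0$ if $x'\notin X_z$. Hence the upper images agree.

By (3.1) and pointedness, a point which is dominated (resp. strictly dominated) by an outcome of the penalty problem is also dominated (resp. strictly dominated) by a point of $F(X_z)$. Furthermore, each point of $F_r(x')$ with $x'\notin X_z$ is strictly dominated by a point of $F(X_z)$. This proves the assertions on solution pairs and on $V_1(z)$.

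Let $\bar x$ be $\preceq$-minimal for $(CVSO_z)$, and suppose that $F_r(x')\preceq F(\bar x)$. With $x$ as in (3.1), we have $F(x)\preceq F(\bar x)$. Hence $F(\bar x)\preceq F(x)\preceq F_r(x')$, and $\bar x$ is $\preceq$-minimal for the penalty problem.

Conversely, let $x'$ be $\preceq$-minimal for the penalty problem. With $x$ as in (3.1), minimality gives $F_r(x')\preceq F(x)$, so $F(x)\subset F(x)+\kappa e+C$. For $\lambda\in C^{*0}$, the number $\inf\lambda(F(x))$ is finite by (2.1). Hence $\kappa=0$. Thus $x'\in X_z$, and $x'$ is $\preceq$-minimal there.

(ii) Suppose that $y'+\bar r\sigma(\|z'-z\|)e\in\bar y-\operatorname{int}C$ with $y'\in V_i(z')$ and $\bar y\in V_i(z)$. By openness, the same relation holds for some $y'\in F(X_{z'})$. Total exactness then gives a point of $F(X_z)$ in $\bar y-\operatorname{int}C$, which is impossible. □

## 4 Generic Exact Penalization for Definable Problems

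We now prove the main result. Fix an o-minimal structure on the real field. Examples are the semialgebraic sets and the structure obtained by adjoining the exponential function. We use the following standard facts from [6, 7]:

- Sets described by first-order formulas in definable data are definable.
- Definable sets and functions admit $C^2$ cell decompositions.
- Definable maps with nonempty set values have definable selections.
- $\dim(\operatorname{cl}S\setminus S)<\dim S$ for every nonempty definable set $S$.

The problem is called *definable* if $X,Y,Z$ are finite-dimensional and $X_1$, $C$, $D$ and the graphs of $F$ and $G$ are definable.

**Theorem 4.1.** *Let $C$ be polyhedral, let the problem be definable with $Z_0\neq\emptyset$, and let Assumption A hold. There is a definable set $\Sigma\subset Z_0$ with $\dim\Sigma<\dim Z_0$ such that, at every $z\in Z_0\setminus\Sigma$, the problem is Lipschitz stable and $\sigma(t)=t$ is totally exact. In particular, $\Sigma$ is finite if $Z=\mathbb R$.*

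We need three lemmas. A *region* is a set $R=(0,\delta)\times U$, where $U\subset\mathbb R^m$ is a nonempty bounded open box, $m\geq1$. Its points are written $(t,z)$. We use the $\ell_1$ norm on $\mathbb R^m$ and write $\partial_l=\partial/\partial z_l$. The words "after shrinking" mean that $R$ is replaced by a suitable region contained in it.

**Lemma 4.2.** *Let $R$ be a region.*

(i) *If $S\subset R$ is definable, then after shrinking either $R\subset S$ or $R\cap S=\emptyset$.*

(ii) *Let $\varphi:R\to\mathbb R$ be definable. After shrinking, $\varphi$ is $C^2$, $\partial_t\varphi$ has constant sign, and $\varphi(t,\cdot)$ converges uniformly as $t\downarrow0$ to $+\infty$, to $-\infty$, or to a $C^1$ function $\varphi(0,\cdot)$.*

(iii) *In the last case, after shrinking, $\nabla_z\varphi$ is bounded and $\nabla_z\varphi(t,\cdot)\to\nabla\varphi(0,\cdot)$ uniformly.*

*Proof.* (i) Take a cell decomposition compatible with $R$ and $S$, with $t$ as the last coordinate. Over an open cell in $U$, some cell lies between $t=0$ and the graph of a positive continuous function. This cell contains a region.

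(ii) The function is $C^2$ outside a nowhere dense definable set. By (i), we may avoid that set and fix the sign of $\partial_t\varphi$. The pointwise limit then exists in $[-\infty,+\infty]$ and is definable. On a smaller box it is identically $\pm\infty$, or finite and $C^1$. Dini's theorem gives uniform convergence on a box which is smaller still.

(iii) Apply (ii) to each $\partial_l\varphi$. The mean value theorem excludes an infinite limit. Thus $\partial_l\varphi(t,\cdot)$ converges uniformly, and its limit is $\partial_l\varphi(0,\cdot)$. A further shrinking gives boundedness. □

A *change of parameter* on $R$ is a definable $C^1$ function $\tau>0$ such that $\partial_t\tau>0$ and $\tau\to0$ uniformly as $t\downarrow0$. The map $(t,z)\mapsto(\tau(t,z),z)$ is then a definable diffeomorphism onto its image. The image of a subregion contains a region, and the preimage of a region lying in the image contains a region. We may therefore shrink in either system of coordinates.

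The next lemma carries out the retreat from infinity for a single point.

**Lemma 4.3.** *Let $a:R\to\mathbb R^k_+$ be definable. There are $z^*\in U$ and $M>0$ with the following property. If $t>0$ is sufficiently small and $0<h=\|w-z^*\|\le t$, then some $t'\in[t,t+h]$ satisfies $(t',w)\in R$ and*
$$a(t',w)\le a(t,z^*)+Mh\mathbf 1 .$$

*Proof.* Apply Lemma 4.2 to the components of $a$. Let $J$ be the set of indices $j$ for which $a_j\to+\infty$. For these, we may assume that $a_j>0$ and $\partial_ta_j<0$. Since $a\ge0$, the other components have finite limits, and we may assume that their $z$-gradients are bounded. Put
$$\alpha=\sum_{j\in J}\sum_{l=1}^m\left|\frac{\partial_la_j}{\partial_ta_j}\right| ,$$
with $\alpha=0$ if $J=\emptyset$. We claim that, after shrinking,
$$\alpha\,\partial_t\varphi\to0\quad\text{uniformly as }t\downarrow0 \tag{4.1}$$
for $\varphi(t,z)=t$ and for $\varphi=a_i$, $i\notin J$.

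Fix such a $\varphi$ and $j\in J$. The function $g=1/a_j$ is a change of parameter. Write $\varphi(t,z)=\tilde\varphi(g(t,z),z)$. By the chain rule,
$$\partial_l\varphi(t,z)-(\partial_l\tilde\varphi)(g(t,z),z)=\partial_t\varphi\,\frac{\partial_lg}{\partial_tg}=\partial_t\varphi\,\frac{\partial_la_j}{\partial_ta_j}.$$
The functions $\varphi$ and $\tilde\varphi$ have the same finite limit $\varphi(0,\cdot)$. By Lemma 4.2(iii), after shrinking, both terms on the left tend uniformly to $\partial_l\varphi(0,\cdot)$. There are finitely many choices of $\varphi$, $j$ and $l$, so (4.1) follows.

We may consequently assume, for some $M>0$, that
$$0\le\alpha\le1,\qquad \|\nabla_za_i\|_\infty+\alpha|\partial_ta_i|\le M\quad(i\notin J).$$
Choose $z^*$ in the resulting box. For $t$ and $w$ as in the statement, put $z(s)=z^*+s(w-z^*)/h$ and consider
$$\theta'(s)=\alpha(\theta(s),z(s)),\qquad\theta(0)=t .$$
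For small $t$, the compact set $[t,2t]\times[z^*,w]$ lies in the region. Since $\alpha$ is continuous with values in $[0,1]$, a solution exists on $[0,h]$, and $t'=\theta(h)\in[t,t+h]$. Along $(\theta(s),z(s))$ we have
$$\frac{d}{ds}a_j\le\|\nabla_za_j\|_\infty-\alpha|\partial_ta_j|\le0\quad(j\in J),\qquad\frac{d}{ds}a_i\le M\quad(i\notin J).$$
Integration over $[0,h]$ finishes the proof. □

The value $t'$ depends on the selection $a$. To treat all points of a set at once, we first choose a parameter in which a further retreat has a bounded cost.

**Lemma 4.4.** *Let $B:R\to2^{\mathbb R^k_+}$ be definable with nonempty values. After shrinking, there is a change of parameter $\tau$ with $\tau(t,z)\ge t$ such that*
$$B(t',z)\preceq B(t,z)+2\big(\tau(t',z)-\tau(t,z)\big)\mathbf 1$$
*whenever $(t,z),(t',z)\in R$ and $t\le t'$.*

*Proof.* For nonempty $A,A'\subset\mathbb R^k_+$, let
$$\Delta(A',A)=\inf\{c\ge0:A'\preceq A+c\mathbf 1\}=\sup_{a\in A}\inf_{b\in A'}\max_i(b_i-a_i)_+ .$$
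This quantity satisfies the triangle inequality. For $t<\delta/2$, define
$$\beta(t,z)=\sup_{0<s\le t}\frac{\Delta(B(t+s,z),B(t,z))}{s}\in[0,+\infty],\qquad\gamma=\min\{\beta,1/t\}.$$
Choose definable $s=s(t,z)\in(0,t]$ and $a(t,z)\in B(t,z)$ such that
$$\inf_{b\in B(t+s,z)}\max_i\big(b_i-a_i(t,z)\big)_+\ge s\,(\gamma(t,z)-1). \tag{4.2}$$

After shrinking, $a$ is $C^2$ and all $\partial_ta_i$ and $\partial_t^2a_i$ have constant signs. Each component is then, as a function of $t$, either nonincreasing, or increasing and convex, or increasing and strictly concave. Let $I$ index the components of the third kind.

For the components of the second kind, a further shrinking gives $\partial_ta_i\le K$ for some $K\ge0$. The components indexed by $I$ are nonnegative, so they have finite limits $a_i(0,z)$. We may assume that these limits are uniform and $C^1$.

Halve the length of the $t$-interval, so that the preceding properties hold on $[t,t+s]$. Substituting $b=a(t+s,z)$ in (4.2) and using concavity, we obtain
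$$\gamma(t,z)-1\le K+\sum_{i\in I}\partial_ta_i(t,z).$$
Thus $\gamma\le\partial_t\tau$, where
$$\tau(t,z)=(K+1)t+\sum_{i\in I}\big(a_i(t,z)-a_i(0,z)\big).$$
This is a change of parameter with $\tau\ge t$. It is concave in $t$, so $\partial_t\tau\le\tau/t$. After shrinking, $\tau<1$. Hence $\gamma<1/t$, and therefore $\beta=\gamma\le\partial_t\tau$.

Let $t=t_0<\dots<t_N=t'$ be a partition of mesh at most $t$. The triangle inequality gives
$$\Delta(B(t',z),B(t,z))\le\sum_{\nu=0}^{N-1}(t_{\nu+1}-t_\nu)\,\partial_t\tau(t_\nu,z).$$
Letting the mesh tend to zero, we bound the left side by $\tau(t',z)-\tau(t,z)$. This proves the lemma for $t<t'$. The case $t=t'$ is trivial. □

*Proof of Theorem 4.1.* Let $\Sigma$ be the set of points of $Z_0$ at which the problem is not Lipschitz stable. This set does not depend on the norm of $Z$, and it is definable. By Theorem 3.1, it suffices to prove $\dim\Sigma<m:=\dim Z_0$. If $m=0$, then $Z_0$ is finite and $\Sigma$ is empty. Suppose that $m\ge1$ and $\dim\Sigma=m$.

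*Step 1. A family of violations.* Decompose $Z_0$ into $C^1$ cells compatible with $\Sigma$, and take an $m$-dimensional cell in $\Sigma$. The closures of the other cells meet it in a set of smaller dimension. Hence there is a definable bi-Lipschitz map from a bounded open box $U\subset\mathbb R^m$ onto a relatively open subset of $Z_0$ contained in $\Sigma$. We identify this subset with $U$, which does not affect Lipschitz stability.

Let $S$ be the definable set of all $(t,z)\in(0,1)\times U$ for which there are $w\in U$ and $x\in X_z$ such that $0<h=\|w-z\|\le t$ and
$$F(x'')\not\preceq F(x)+(h/t)e\qquad\text{for all }x''\in X_w .$$
Stability with $M=1/t$ fails on every open subset of $U$. Hence $\{z:(t,z)\in S\}$ is dense in $U$ for each $t$, and Lemma 4.2(i) shows that $S$ contains a region $R$. On $R$, choose $w=w(t,z)$ and $x(t,z)$ definably, and put $h=h(t,z)=\|w-z\|$.

By (2.1), there is a constant $c$ such that
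$$B(t,z):=TF(x(t,z))+c\mathbf 1\subset\mathbb R^k_+ \qquad\text{on }R.$$
Since $x(t',w)\in X_w$, we have, for every $(t,z)\in R$,
$$0<h\le t,\qquad B(t',w)\not\preceq B(t,z)+(h/t)\mathbf 1\quad\text{whenever }(t',w)\in R. \tag{4.3}$$

*Step 2. Change of parameter.* Take $\tau$ from Lemma 4.4. Property (4.3) survives shrinking. It also survives the passage to the coordinates $(\tau,z)$, because $h\le t\le\tau$ and $h/\tau\le h/t$. Renaming $\tau$ as $t$, we may therefore assume both (4.3) and
$$B(t'',z)\preceq B(t',z)+2(t''-t')\mathbf 1\qquad\text{for }(t',z),(t'',z)\in R,\ t'\le t''. \tag{4.4}$$

*Step 3. The contradiction.* Since $h\le t$, there is a subregion $R_1$ such that $(t+h,w)\in R$ for all $(t,z)\in R_1$. By (4.3), we can choose a definable selection $a(t,z)\in B(t,z)$ on $R_1$ such that
$$\text{no }b\in B(t+h,w)\text{ satisfies }b\le a(t,z)+(h/t)\mathbf 1. \tag{4.5}$$
Apply Lemma 4.3 to $a$ on $R_1$, obtaining $z^*$ and $M$. For small $t$, let $w=w(t,z^*)$ and $h=h(t,z^*)$. There is $t'\in[t,t+h]$ with $(t',w)\in R_1$ and $a(t',w)\le a(t,z^*)+Mh\mathbf 1$. Since $a(t',w)\in B(t',w)$, (4.4) provides $b\in B(t+h,w)$ with
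$$b\le a(t',w)+2h\mathbf 1\le a(t,z^*)+(M+2)h\mathbf 1 .$$
This contradicts (4.5) when $t<1/(M+2)$. □

The first example shows the retreat explicitly. In Examples 4.5, 4.6 and 5.3, $C$ is an orthant, $e=\mathbf 1$, $Z=\mathbb R$ and $D=\mathbb R_+$.

**Example 4.5.** Let $X_1=[1,\infty)\times[1,2]$, $F(u,s)=(u,(3-s)u,1/u)$ and $G(u,s)=s$. For $z\in[1,2]$, the frontier is $V_2(z)=\{F(u,z):u\ge1\}$. Two different frontiers are at infinite Hausdorff distance. Nevertheless, for $s>z$ and
$$u'=\max\{1,\ u(3-s)/(3-z)\},$$
we have $F(u',z)\le F(u,s)+(s-z)\mathbf 1$. Thus $\sigma(t)=t$ is totally exact with $\bar r=1$.

The next example shows that Assumption A cannot be replaced by the weaker lower bound in [9, (4.1)].

**Example 4.6.** Let $X_1=[0,\infty)\times[1,2]$, $F(u,s)=(u,-su)$ and $G(u,s)=s$. The condition of [9] holds because the first objective is nonnegative. For $z\in[1,2)$, every point $F(u,z)$ is efficient. For $0<h\le2-z$ and large $u$,
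$$F(u-1,z+h)\le F(u,z)-\mathbf 1 .$$
Given $\sigma$ and $r$, take $h$ with $r\sigma(h)<1$. Then $F(u,z)\notin V_3^\sigma(z,r)$.

Theorem 4.1 also bounds the Kuhn–Tucker multipliers along the entire frontier. Below, $D^*$ is the positive polar cone of $D$, and $N_{X_1}$ is the Clarke normal cone.

**Corollary 4.7.** *In Theorem 4.1, let $X_1$ be closed, $F=\{f\}$ and $G=\{g\}$, where $f$ and $g$ are $C^1$ on $X$. For each $z\in Z_0\setminus\Sigma$ there is $r>0$ such that every weakly efficient solution $\bar x$ of $(CVSO_z)$ admits $\lambda\in C^{*0}$ and $\mu\in D^*$ with*
$$0\in\nabla f(\bar x)^*\lambda+\nabla g(\bar x)^*\mu+N_{X_1}(\bar x),\qquad\mu(g(\bar x)-z)=0,\qquad\|\mu\|\le r .$$

*Proof.* Take $r>\bar r$. By Proposition 3.2, $\bar x$ minimizes
$$\max_{\lambda\in C^{*0}}\lambda\big(f(x)-f(\bar x)\big)+r\,d(g(x)-z,-D)$$
over $X_1$. The subdifferential of $d(\cdot,-D)$ at $v\in-D$ is $\{\mu\in D^*:\mu(v)=0,\ \|\mu\|\le1\}$. The conclusion follows from the stationarity condition and the sum and chain rules in [3, Chapter 2]. □

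## 5 Generic Exact Penalization for Arbitrary Data

In this section, the problem need not be definable, and $X$ and $Z$ may be infinite-dimensional.

Let $\mathbb N=\{0,1,\dots\}$, and let $\mathcal I$ be the collection of all sets $I\subset\mathbb N^k$ with $I+\mathbb N^k\subset I$. These correspond to the monomial ideals in $k$ variables. We use two known results.

- Every $I\in\mathcal I$ has the form $I_0+\mathbb N^k$ with $I_0$ finite (Dickson [5]).
- Every infinite subset of $\mathcal I$ has two distinct members, one of which contains the other (Maclagan [18]).

Call $\mathcal A\subset\mathcal I$ *hereditary* if $I\in\mathcal I$, $I'\in\mathcal A$ and $I\subset I'$ imply $I\in\mathcal A$.

**Lemma 5.1.** *There are only countably many hereditary subsets of $\mathcal I$.*

*Proof.* By Dickson's lemma, $\mathcal I$ is countable and has no infinite strictly increasing chain. Each member of a hereditary set is therefore contained in a maximal member. By Maclagan's theorem, there are finitely many maximal members, and these determine the set. □

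**Theorem 5.2.** *Let $C$ be polyhedral, let $\operatorname{int}D\ne\emptyset$, and let Assumption A hold. There is a set $\Sigma\subset Z$ with the following properties.*

(i) *$\Sigma$ is a countable union of closed sets, each of which meets every line with direction in $\operatorname{int}D$ at most once. In particular, if $Z\neq\{0\}$, then $\Sigma$ is meagre. It is Lebesgue null if $0<\dim Z<\infty$, and countable if $Z=\mathbb R$.*

(ii) *At each $z\in Z_0\setminus\Sigma$, some continuous gauge is totally exact.*

*Proof.* For $n\ge1$, $x\in X_1$ and $z\in Z$, define
$$I_n(x)=\{v\in\mathbb N^k:Ty\le v/n-n\mathbf 1\text{ for some }y\in F(x)\}\in\mathcal I,$$
$$\mathcal A_n(z)=\{I\in\mathcal I:I\subset I_n(x)\text{ for some }x\in X_z\}.$$
For hereditary $\mathcal A$, put $W(n,\mathcal A)=\{z:\mathcal A_n(z)\subset\mathcal A\}$. Let $\Sigma$ be the union of the boundaries of these sets. By Lemma 5.1, the union is countable.

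(i) Since $X_{z-d}\subset X_z$ for $d\in D$, each $W=W(n,\mathcal A)$ satisfies $W-D\subset W$. Hence $\operatorname{cl}W-\operatorname{int}D\subset\operatorname{int}W$. Two boundary points of $W$ therefore cannot differ by an element of $\operatorname{int}D$. The remaining assertions follow, using Fubini's theorem for the one on measure.

(ii) Let $z\in Z_0\setminus\Sigma$. By (2.1), there is $n_0\ge1$ such that $Ty'\ge-n_0\mathbf 1$ whenever $\|z'-z\|\le1$ and $y'\in F(X_{z'})$. The point $z$ belongs to $W(n,\mathcal A_n(z))$ and is not on its boundary. We can thus choose a strictly decreasing sequence $\delta_n\to0$ in $(0,1]$, $n\ge n_0$, such that
$$\mathcal A_n(z')\subset\mathcal A_n(z)\qquad\text{if }\|z'-z\|\le\delta_n .$$

For such $z'$ and any $x'\in X_{z'}$, there is $x\in X_z$ with $I_n(x')\subset I_n(x)$. Given $y'\in F(x')$, round the components of $n(Ty'+n\mathbf 1)$ up to obtain $v\in I_n(x')$. Then $v\in I_n(x)$, so some $y\in F(x)$ satisfies
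$$Ty\le v/n-n\mathbf 1\le Ty'+\mathbf 1/n .$$
Thus $F(x)\preceq F(x')+e/n$.

Choose a continuous gauge $\sigma$ with $\sigma(t)\ge t$ and $\sigma(\delta_{n+1})\ge1/n$ for all $n\ge n_0$. If $\delta_{n+1}<\|z'-z\|\le\delta_n$, then $1/n\le\sigma(\|z'-z\|)$. The problem is therefore strongly $\sigma$-calm at $z$, and Theorem 3.1 applies. □

The gauge cannot be prescribed in advance, even for two objectives. In particular, definability cannot be omitted from Theorem 4.1.

**Example 5.3.** Let $\sigma$ be any gauge. For $j\ge1$, put $\varepsilon_j=4^{-j}$ and choose a positive integer $N_j$ with $\sigma(1/N_j)<\varepsilon_j/j$. Let $H_0=0$ and $H_j=H_{j-1}+2N_j+2$. Consider the discrete problem with outcomes
$$a_{j,i}=(\varepsilon_j,\ H_j-2i),\qquad b_{j,i}=(2\varepsilon_j,\ H_j-2i-1),\qquad0\le i\le N_j,$$
in $\mathbb R^2_+$, where both $a_{j,i}$ and $b_{j,i}$ have constraint value $i/N_j$.

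Fix $z\in[0,1)$ and $r>0$. Take $j\ge r$ and $i=\lfloor N_jz\rfloor$. The point $b_{j,i}$ is efficient. Indeed, the outcomes with smaller first index have a larger first component, and all other feasible outcomes have a larger second component. On the other hand, $a_{j,i+1}\le b_{j,i}-\varepsilon_j\mathbf 1$, and the constraint violation of $a_{j,i+1}$ is at most $1/N_j$. Hence $b_{j,i}\notin V_3^\sigma(z,r)$.

## 6 Necessity of Polyhedrality

We finally show that neither of the two generic results extends to any other ordering cone.

Suppose that $Y$ is finite-dimensional and $C$ is not polyhedral. By Straszewicz's theorem [19, Theorem 18.6], $C^{*0}$ is the closed convex hull of its exposed points. There are therefore infinitely many of them. If $u\in Y$ attains its minimum over $C^{*0}$ only at $\lambda$, then $c=u-\lambda(u)e$ satisfies
$$c\in C,\qquad\lambda(c)=0,\qquad\lambda'(c)>0\quad\text{for all }\lambda'\in C^{*0}\setminus\{\lambda\}. \tag{6.1}$$

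**Lemma 6.1.** *Let $Y$ be a normed space. If $C$ is not polyhedral, there are $y_n\in C$ and $\lambda_n\in C^{*0}$, $n\ge1$, such that*
$$\lambda_n(y_j)\ge\lambda_n(y_n)+2\qquad\text{for all }j\ne n .$$

*Proof.* First let $\dim Y<\infty$. Choose distinct exposed points $\lambda_n$ converging to a point $\lambda_\infty$ different from all of them, and take $c_n$ as in (6.1). The set $\{\lambda_j:j\ne n\}\cup\{\lambda_\infty\}$ is compact and does not contain $\lambda_n$. Hence a positive multiple $y_n$ of $c_n$ satisfies $\lambda_j(y_n)\ge2$ for all $j\ne n$. Since $\lambda_n(y_n)=0$, this case is proved.

Now let $\dim Y=\infty$. Since $C$ is pointed, $C^{*0}$ separates the points of $Y$. We may choose inductively $u_n\in Y$ and $\mu_n\in C^{*0}$ with
$$\mu_i(u_n)=0\quad(i<n),\qquad\mu_n(u_n)=\max_{\lambda\in C^{*0}}|\lambda(u_n)|=1 .$$
By Ramsey's theorem, after passing to a subsequence, all the numbers $\mu_n(u_i)$ with $i<n$ lie in one interval of length $1/2$.

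Put $v_n=u_{2n}-u_{2n+1}$ and $\lambda_n=\mu_{2n}$. Then $\lambda_n(v_n)=1$, and $|\lambda_n(v_j)|\le1/2$ for $j\ne n$. Also $|\lambda(v_n)|\le2$ on $C^{*0}$. Thus $y_n=8e-4v_n\in C$ satisfies $\lambda_n(y_n)=4$ and $\lambda_n(y_j)\ge6$ for $j\ne n$. □

**Theorem 6.2.** *Suppose that $C$ is not polyhedral.*

(i) *There is a problem with $Z=\mathbb R$, $D=\mathbb R_+$, $X_1$ closed, $F$ and $G$ single-valued and continuous, and $F(X_1)\subset C$, such that*
$$V_2(z)\not\subset V_3^\sigma(z,r)\qquad\text{for all }z\in[0,1),\text{ all gauges }\sigma\text{ and all }r>0. \tag{6.2}$$

(ii) *If $Y$ is finite-dimensional and $C$ is definable, then this problem can be chosen definable, with $G$ linear.*

*Proof.* (i) Take $y_n$ and $\lambda_n$ from Lemma 6.1, and let $q_1,q_2,\dots$ enumerate the rationals in $(0,1)$. On $X_1=\{1,2,\dots\}\subset\mathbb R$, define
$$F(2n-1)=y_n+e,\quad G(2n-1)=0,\qquad F(2n)=y_n,\quad G(2n)=q_n .$$
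Given $z$, $\sigma$ and $r$, choose $q_n>z$ with $r\sigma(q_n-z)<1$. The outcome $y_n+e$ is feasible. Every other feasible outcome $y$ satisfies $\lambda_n(y)\ge\lambda_n(y_n)+2>\lambda_n(y_n+e)$. Thus $y_n+e\in V_2(z)$. In the penalty problem, it is strictly dominated by $F_r(2n)=y_n+r\sigma(q_n-z)e$.

(ii) The exposed points of $C^{*0}$ form an infinite definable set. This set contains a continuous injective definable curve $\theta\mapsto\lambda_\theta$, $\theta\in[0,1]$. Choose $\nu\in C^{*0}$ strictly positive on $C\setminus\{0\}$. Define
$$K(s)=\{y\in C:\lambda_\theta(y)\ge1\text{ for all }\theta\in[s,1]\},$$
$$X_1=\{(y,s):s\in[0,1],\ y\in K(s)\},$$
$$F(y,s)=\Phi(y):=y+\frac{e}{2+\nu(y)},\qquad G(y,s)=s .$$
The problem is definable, and $X_1$ is closed by continuity of the curve. Since $K(s)$ increases with $s$, we have $F(X_z)=\Phi(K(z))$ for $z\in[0,1)$.

Given $z$, $\sigma$ and $r$, choose $h\in(0,1-z)$ with $r\sigma(h)<1/2$. Take $c$ as in (6.1) for $\lambda=\lambda_z$. The function $\theta\mapsto\lambda_\theta(c)$ has a positive minimum on $[z+h,1]$. After scaling $c$, we therefore have $c\in K(z+h)$. The point $\bar y=c+e$ belongs to $K(z)$ and satisfies $\lambda_z(\bar y)=1$.

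We check that $\Phi(\bar y)\in V_2(z)$. Suppose that $y\in K(z)$ and $\Phi(y)\le_C\Phi(\bar y)$. Applying $\lambda_z$ and using $\lambda_z(y)\ge1$, we obtain $\nu(y)\ge\nu(\bar y)$. The function $s\mapsto s+1/(2+s)$ is increasing on $\mathbb R_+$, so $\nu(\Phi(y))\ge\nu(\Phi(\bar y))$. Strict positivity of $\nu$ now gives $\Phi(y)=\Phi(\bar y)$.

Finally,
$$\Phi(\bar y)-\Phi(c)=\Big(1-\frac{1}{(2+\nu(c))(3+\nu(c))}\Big)e ,$$
and the coefficient of $e$ is at least $5/6$. Hence $F_r(c,z+h)=\Phi(c)+r\sigma(h)e$ strictly dominates $\Phi(\bar y)$. This proves (6.2). □

Combining the results gives the announced characterization.

**Theorem 6.3.** *Let $C$ be a closed, convex and pointed cone with nonempty interior in a normed space $Y\ne\{0\}$. The following statements are equivalent.*

(i) *$C$ is polyhedral.*

(ii) *The conclusion of Theorem 5.2 holds for every problem ordered by $C$ which satisfies Assumption A and $\operatorname{int}D\ne\emptyset$.*

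(iii) *For every problem ordered by $C$ with $Z=\mathbb R$, $D=\mathbb R_+$, $[0,1)\subset Z_0$ and $F(X_1)\subset C$, there are $z\in[0,1)$, a gauge $\sigma$ and $r>0$ such that $V_2(z)\subset V_3^\sigma(z,r)$.*

*If $Y$ is finite-dimensional and $C$ is definable, they are also equivalent to:*

(iv) *The conclusion of Theorem 4.1 holds for every definable problem ordered by $C$ which satisfies Assumption A and $Z_0\ne\emptyset$.*

*Proof.* Theorems 5.2 and 4.1 give (i)⇒(ii) and (i)⇒(iv). Since $[0,1)$ is uncountable, Proposition 3.2 gives (ii)⇒(iii). Theorem 6.2(i) gives (iii)⇒(i). Theorem 6.2(ii), together with Proposition 3.2, gives (iv)⇒(i). □
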